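# SafeFACTor: Column-Sparse Matrix Estimation That Always Improves on the Truncated SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse variants of the Truncated Singular Value Decomposition (TSVD) can be far more accurate than the original, but their guarantees depend on conditions that the user cannot check. We show that this gamble is unnecessary. We introduce *SafeFACTor*, a column-thresholding rule that costs one SVD and needs neither the sparsity level nor the noise level. Under Gaussian noise, its mean square error is strictly smaller than that of the rank-$r$ TSVD at *every* $m$-by-$n$ signal of rank at most $r$, provided only that $rn>50$ and $m,n\ge 3r$. If the noise level is known, the same holds for signals of any rank. For strong column-sparse signals, the rule attains the asymptotic minimax risk, constant included. We also show that every other estimator can be modified to dominate the TSVD, at essentially no computational cost and without changing its rate of convergence under column sparsity.

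## 1 Introduction

The TSVD, or equivalently Principal Component Analysis (PCA), is the default way to extract a low-rank signal from a data matrix. In the standard model one observes an $m$-by-$n$ matrix $Y=X+\sigma Z$, where $X$ is the signal and $Z$ has independent $\mathcal N(0,1)$ entries. If $Y=\sum_i y_i\mathbf u_i\mathbf v_i^\top$ with $y_1\ge y_2\ge\cdots$, the TSVD estimator is
$$\hat X_r=\sum_{i\le r}y_i\mathbf u_i\mathbf v_i^\top .$$

**Column sparsity.** In applications such as DNA methylation, only $t\ll n$ columns of $X$ are expected to be nonzero, or *active*. Gavish, Schweiger, Rahmani and Halperin [1] proposed *ReFACTor*, which keeps the $t$ columns of $\hat X_r$ having the largest inner product with the corresponding column of $Y$. They asked for a guarantee that is unusual in this area: the sparse method should be *safe*, meaning no worse than the TSVD. Their theorems give safety with high probability when $r=1$, the signal is strong enough, and $t$ is known and $O(n/\log n)$. They reported much wider safety in simulations. They left open higher rank, denser signals, and unknown $t$, $\sigma$ and $r$.

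**Connections with Sparse PCA.** Minimax rates for sparse low-rank matrices are known [2, 3, 4], and fast algorithms nearly attain them under conditions on the singular values [4, 5]. Singular value shrinkage [6, 7], message passing [8] and empirical Bayes PCA [9] improve on the TSVD in high-dimensional limits. These are worst-case or asymptotic statements. They do not compare an estimator with the TSVD at every signal in a fixed dimension.

**Connections with Stein estimation.** Comparisons of that kind originate with Stein [10]. Thresholding rules that dominate the raw observation of a normal vector were found by Zhou and Hwang [11] and Maruyama [12]. For matrices, singular value and column-wise shrinkage dominate the raw observation $Y$ [13, 14]. The TSVD is a much harder baseline. Its risk is of order $\sigma^2r(m+n)$ instead of $\sigma^2mn$, it is discontinuous, and it projects on a subspace chosen from the same data. Its degrees of freedom were computed in [15, 16, 17]. To our knowledge, no column-selecting estimator has been shown to dominate it.

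**Motivation: Safety without assumptions.** A safety guarantee is most useful when it survives the failure of sparsity. ReFACTor cannot have this property, because its risk is unbounded once $X$ has more than $t$ active columns. We ask whether one estimator can beat the TSVD everywhere and also obtain the full benefit of sparsity where it is present.

**The algorithm.** Write $[M]_j$ for the $j$-th column of $M$, and set
$$\lambda_j=2\sqrt r+\sqrt{2\log(en/j)},\qquad \delta=\frac{50}{rn}.$$
The SafeFACTor estimator $\hat X^{SF}_r$ is computed as follows.

1. Compute $\hat X_r$. If $y_{r+1}\ge(1-\delta)y_r$, return $\hat X_r$. Otherwise sort the ReFACTor statistics $T_j=\langle[\hat X_r]_j,[Y]_j\rangle=\|[\hat X_r]_j\|^2$ as $T_{(1)}\ge\dots\ge T_{(n)}$.
2. Let $\hat\sigma$ be the noise level, or its estimate (1) below. Put
$$s_0^2=\frac1{rn}\sum_{j>n/100}T_{(j)},\qquad s=\max(\hat\sigma,s_0).$$
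3. Fit a nonincreasing sequence to $\sqrt{T_{(j)}}-s\lambda_j$ by least squares, and take positive parts. Rescale the corresponding columns of $\hat X_r$ to these lengths, and call the result $M_s$.
4. Return $(1-\hat\sigma^2/s^2)\,\hat X_r+(\hat\sigma^2/s^2)\,M_s$.

Step 3 is the proximal map of group SLOPE [18, 19], whose adaptivity to sparsity in regression was established in [19, 20]. If the low-scoring columns look like noise, then $s=\hat\sigma$ and the output is the column-sparse matrix $M_s$. Otherwise the output moves back toward the TSVD, in the manner of the James–Stein estimator.

**Synopsis.** Theorem 1 shows that SafeFACTor dominates the TSVD, with no error term. Theorem 2 shows that it is sharply minimax for strong column-sparse signals. Theorems 3 and 4 make an arbitrary sparse estimator safe, and thereby cover weak signals as well.

## 2 Setup and notation

The loss of a matrix $M$ is $L(M)=\|M-X\|_F^2$, and the risk of an estimator is $R=\mathbb EL$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{L^p}$ for moment norms. The singular values of $X$ are $x_1\ge x_2\ge\cdots$, and $y_i=0$ for $i>\min(m,n)$. Let $P=\sum_{i\le r}\mathbf u_i\mathbf u_i^\top$, so that $\hat X_r=PY$. The letter $C$ denotes universal constants. Unlike [1], we do not divide the noise by $\sqrt n$.

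We consider two settings. A statement applies to both unless it says otherwise.

- **Known noise.** Here $\hat\sigma=\sigma$, $1\le r\le\min(m,n)$, and $X$ is arbitrary.
- **Unknown noise.** Here $m,n\ge3r$, $\operatorname{rank}X\le r$, and
$$\hat\sigma^2=\frac1{N+2}\sum_{i>2r}y_i^2,\qquad N=(m-2r)(n-r).\tag{1}$$

Let $\mathcal U=\{y_{r+1}<(1-\delta)y_r\}$ be the event that the algorithm passes Step 1. The weight that it gives to $M_s$ is
$$\kappa=\mathbf 1_{\mathcal U}\,\hat\sigma^2/s^2\in[0,1].$$

## 3 Merits of thresholding after the SVD

Suppose for a moment that $P$ were fixed. Each column of $PY$ would then carry $r$ degrees of freedom of noise, and deleting the column would save them. One might fear that choosing $P$ from the data destroys this saving. In fact it can only increase it.

Where $y_r>y_{r+1}$, first-order perturbation of $YY^\top$ gives
$$dP=\sum_{i\le r<k\le m}\frac{\langle Q_{ik},dY\rangle}{y_i^2-y_k^2}\,(\mathbf u_k\mathbf u_i^\top+\mathbf u_i\mathbf u_k^\top),\qquad Q_{ik}=(\mathbf u_k\mathbf u_i^\top+\mathbf u_i\mathbf u_k^\top)Y .$$
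The Jacobian of $Y\mapsto\hat X_r$, as an operator on $m$-by-$n$ matrices, is therefore
$$D=P+\sum_{i\le r<k\le m}\frac{Q_{ik}\otimes Q_{ik}}{y_i^2-y_k^2}\ \succeq\ P,\tag{2}$$
where $P$ acts by left multiplication. The trace of (2) is the degrees-of-freedom formula of [16]. We use the operator inequality. It says that a map with a positive semidefinite Jacobian has at least as much divergence after the TSVD as after a fixed projection, whatever the signal.

It matters that the target is $X$ itself, as in [1]. For singular vectors, a standard argument shows that no safe improvement exists. Let $X=x\mathbf a\mathbf b^\top$, with $x>0$ fixed and $\mathbf a,\mathbf b$ independent and uniform on their spheres. The posterior density of $\mathbf b$ is a strictly increasing function of $\|Y\mathbf b\|$. Sign changes show that $\mathbb E[\mathbf b\mathbf b^\top\mid Y]$ is diagonal in the basis $(\mathbf v_i)$. Coordinate swaps show that its first entry is strictly the largest. So $\pm\mathbf v_1$ is the unique Bayes rule among unit vectors for the loss $1-\langle\hat{\mathbf b},\mathbf b\rangle^2$, and it cannot be dominated.

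## 4 Main results

**Theorem 1. SafeFACTor is better at every signal.** *In both settings,*
$$R(\hat X^{SF}_r)\le R(\hat X_r)-\frac{rn\sigma^2}{15}\,\mathbb E\kappa .$$
*In particular, $R(\hat X_r^{SF})<R(\hat X_r)$ whenever $rn>50$.*

*With known noise, the rank may also be chosen from the data. For $\tau>0$ let $\hat r=\#\{i:y_i>\tau\}$, and let both estimators be zero if $\hat r=0$. Then $R(\hat X^{SF}_{\hat r})<R(\hat X_{\hat r})$ for every $X$, whenever $n>50$.*

The second part shows that singular value hard thresholding is dominated at every threshold, including the asymptotically optimal one of [6].

Under sparsity the gain is as large as possible. Let $\mathcal X(t,x)$ be the set of matrices of rank $r$ with at most $t$ active columns and $x_r\ge x$.

**Theorem 2. SafeFACTor is sharply minimax under column sparsity.** *Let $r\le t\le n/100$ and $\eta=\sigma(\sqrt m+\sqrt n)/x\le1/4$. For every $X\in\mathcal X(t,x)$,*
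$$\sigma^{-1}R(\hat X^{SF}_r)^{1/2}\le\big(rm+2t\log(n/t)\big)^{1/2}+C\big(\eta\sqrt{rm}+\sqrt{rt}\big).\tag{3}$$
*With known noise, (3) also holds for $\hat X^{SF}_{\hat r}$ with $\tau=\frac43\sigma(\sqrt m+\sqrt n)$.*

*Suppose that $\eta$, $r/t$ and $t/n$ tend to zero, and that $rt=o(rm+t\log(n/t))$. Then*
$$\sup_{\mathcal X(t,x)}R(\hat X^{SF}_r)\ \sim\ \inf_{\hat X}\sup_{\mathcal X(t,x)}R(\hat X)\ \sim\ \sigma^2\big(rm+2t\log(n/t)\big),$$
*where the infimum includes estimators that know $t$, $x$ and $\sigma$.*

The condition on $rt$ is automatic for fixed $r$. For comparison, the risk of the TSVD tends to $\sigma^2r(m+n-r)$ as $x\to\infty$.

SafeFACTor keeps the column space of the TSVD. For weak signals one would rather re-estimate that space, as the variant ReFACTor\* of [1] does by recomputing the TSVD on the selected columns. The next result makes any such method safe for wide matrices, using a test of Mallows' $C_p$ type.

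**Theorem 3. Any sparse estimator can be made safe.** *For every $\epsilon\in(0,1)$ there are $\alpha,c>0$ such that the following holds for $m\le cn$. Let $\tilde X$ be any estimator whose output has rank at most $r$ and at most $cn$ nonzero columns. Put $\Delta=\|Y-\tilde X\|_F^2-\|Y-\hat X_r\|_F^2$ and*
$$\tilde X^{\rm safe}=\begin{cases}\tilde X&\text{if }\Delta\le(2-\epsilon/4)\,rn\hat\sigma^2,\\ (1-\alpha)\hat X_r+\alpha\hat X_r^{SF}&\text{otherwise.}\end{cases}$$
*Then, for every $X$ of rank at most $r$,*
$$R(\tilde X^{\rm safe})<R(\hat X_r)\qquad\text{and}\qquad R(\tilde X^{\rm safe})\le(1+\epsilon)R(\tilde X)+\sigma^2e^{-cn}.$$

At the level of rates, no restriction on the shape of the matrix or on the estimator is needed. Let
$$\psi(t)=r(m+t)+t\log(en/t),\qquad\psi(0)=rm .$$
For $t\ge r$, this is the minimax rate for rank $r$ and $t$ active columns [3, 4].

**Theorem 4. Safety costs nothing in rate or in running time.** *Let $rn>50$. Call an estimator safe if its risk is strictly below that of $\hat X_r$ at every $X$ of rank at most $r$. The following bounds hold simultaneously for all $t\le n$ and all such $X$ with at most $t$ active columns.*

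*(a) For every estimator $\tilde X$ there is a safe estimator, computed from $\tilde X$ with two SVDs and sorting, whose risk is at most $CR(\tilde X)+C\sigma^2r(m+t)$.*

*(b) There is a safe estimator whose risk is at most $C\sigma^2\psi(t)$.*

Part (b) has no condition on the signal strength. Its estimator searches over subsets of columns, and we do not claim that it runs in polynomial time.

## 5 Proof setup and useful Lemmas

Let $\|M\|_{(1)}\ge\dots\ge\|M\|_{(n)}$ be the column lengths of $M$. The norm $J(M)=\sum_j\lambda_j\|M\|_{(j)}$ is the support function of
$$\mathcal K=\Big\{M:\ \sum_{j\le l}\|M\|_{(j)}\le\sum_{j\le l}\lambda_j\ \text{ for all }l\Big\}.$$
Let $\Pi$ be the Euclidean projection onto $\mathcal K$. Step 3 minimizes $\frac12\|\hat X_r-M\|_F^2+sJ(M)$ over $M$ [18, 19]. Moreau's decomposition gives $M_s=\hat X_r-s\Pi(\hat X_r/s)$, and hence
$$\hat X^{SF}_r=\hat X_r-\mathbf 1_{\mathcal U}\Gamma,\qquad \Gamma=\frac{\hat\sigma^2}{s}\,\Pi(\hat X_r/s).$$

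Let $\mathcal S$ be the set of matrices with at most $n/100$ nonzero columns. In Frobenius distance, $\sqrt{rn}\,s_0=\operatorname{dist}(\hat X_r,\mathcal S)$. Comparison with an integral gives, for real $0<l\le n$,
$$\Big(\sum_{j\le l}\lambda_j^2\Big)^{1/2}\le2\sqrt{rl}+\sqrt{2l\,(2+\log(n/l))}.\tag{4}$$

We use Gaussian concentration and the following bounds [21]. For a $p$-by-$q$ standard Gaussian matrix with $p\le q$, all singular values lie within $\sqrt p+u$ of $\sqrt q$ with probability at least $1-2e^{-u^2/2}$.

The first two lemmas describe the two maps that the algorithm composes.

**Lemma 1. The Jacobian of the TSVD.** Where $y_r>y_{r+1}$,
$$D\succeq P,\qquad\|D\|\le\frac{y_r}{y_r-y_{r+1}},\qquad\operatorname{tr}D=rn+\sum_{i\le r<k\le m}\frac{y_i^2+y_k^2}{y_i^2-y_k^2}.$$

**Lemma 2. The thresholding map.** For a matrix $w$, let $\mathcal I=\{j:\|[w]_j\|<\lambda_n\}$. Let $E_{\mathcal I}$ be the operator that zeroes the columns outside $\mathcal I$.

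(a) We have $[\Pi(w)]_j=\omega_j[w]_j$ with $\omega_j\in[0,1]$. Every element of $\mathcal K$ has Frobenius norm at most $4\sqrt{rn}$.

(b) If $\operatorname{dist}(w,\mathcal S)^2\le rn$, then $\|\Pi(w)\|_F^2\le1.32\,rn$ and $|\mathcal I|\ge0.74\,n$.

(c) The matrices with no zero column are covered by finitely many cells, on each of which $\Pi$ agrees with a smooth map. At every point $w$ of the cell, the Jacobian $H$ of that map is self-adjoint and satisfies $H\succeq E_{\mathcal I}$ and $\|Hw\|_F\le\|\Pi(w)\|_F$. Each column of $Hw$ is a multiple of the same column of $w$.

The estimate $\hat\sigma$ is not independent of $\hat X_r$, but the dependence has a favorable sign.

**Lemma 3. The estimated noise level is conservative.** With unknown noise, $\mathbb E[\kappa\hat\sigma^2]\le\sigma^2\mathbb E\kappa$. Moreover, $(N+2)\hat\sigma^2$ is stochastically smaller than $\sigma^2\chi^2_N$.

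For the last two lemmas let $\sigma=1$ and $\operatorname{rank}X\le r$. Fix an $n$-by-$r$ matrix $B$ with orthonormal columns such that $X=XBB^\top$. Then
$$YY^\top=(YB)(YB)^\top+\Omega+(n-r)I,\qquad\Omega=Z(I-BB^\top)Z^\top-(n-r)I.\tag{5}$$
By the singular value bounds, $\|\Omega\|$ and $\|ZB\|^2$ have $L^4$ norms at most $C\sqrt m(\sqrt m+\sqrt n)$.

**Lemma 4. The estimated noise level is accurate.** We have
$$|\hat\sigma^2-1|\le2(\|\Omega\|+2)/n,\qquad\sqrt{rn}\,\|\hat\sigma-1\|_{L^2}\le Cr .$$
In particular, $\hat\sigma^2\le C(1+\|Z\|^2/n)$.

**Lemma 5. The estimated column space is accurate.** Let $X\in\mathcal X(t,x)$ with $\eta\le1/4$, and let $P_X$ project onto its column space. Put $e_1=\|(I-P)X\|_F$ and $e_2=\|P(I-P_X)Z\|_F$. Then
$$\|e_1\|_{L^2}\le(1+C\eta)\sqrt{rm},\qquad\|e_2\|_{L^2}\le C\eta\sqrt{rm}.$$

Finally, when $\sigma=1$, $b\ge0$, and $M$ and $X$ have rank at most $r$,
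$$\|Y-M\|_F^2\le\|Z\|_F^2+b\quad\Longrightarrow\quad L(M)\le8r\|Z\|^2+2b.\tag{6}$$
Indeed, expanding the square gives $L(M)\le2\sqrt{2r}\,\|Z\|L(M)^{1/2}+b$. This applies to $M=\hat X_r$ with $b=0$.

## 6 Proofs

**Proof of Theorem 1.** If $rn\le50$, then $\mathcal U$ is empty and there is nothing to prove. Assume $rn>50$.

Put $w=\hat X_r/s$ and $p=\Pi(w)$. Since $s\ge s_0$, Lemma 2(b) applies to $w$. In particular,
$$\|\Gamma\|_F^2\le1.32\,rn\,\hat\sigma^4/s^2.\tag{7}$$
By Lemma 2(a), $\Gamma=P\Gamma$ is orthogonal to $Y-\hat X_r$. Hence
$$L(\hat X^{SF}_r)-L(\hat X_r)=\mathbf 1_{\mathcal U}\big(\|\Gamma\|_F^2-2\sigma\langle Z,\Gamma\rangle\big).\tag{8}$$

*The divergence.* The map $\Gamma$ is locally Lipschitz on $\{y_r>y_{r+1}\}$, and $w$ has no zero column for almost every $Y$. Locally Lipschitz maps that agree on a set have the same derivative almost everywhere on that set. We may therefore differentiate cell by cell, using Lemma 2(c). Almost everywhere on $\mathcal U$,
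$$\operatorname{div}\Gamma=\frac{\hat\sigma^2}{s^2}\Big(\operatorname{tr}(HD)-\langle\nabla s,\,p+Hw\rangle\Big)+\frac{2\hat\sigma}s\langle\nabla\hat\sigma,p\rangle .$$

Since $H\succeq E_{\mathcal I}\succeq0$ and $D\succeq P\succeq0$,
$$\operatorname{tr}(HD)\ge\operatorname{tr}(E_{\mathcal I}P)=r|\mathcal I|\ge0.74\,rn .$$
The gradient $\nabla\hat\sigma$ is zero or a multiple of $Y-\hat X_{2r}$, so it is orthogonal to both $p$ and $Hw$. Almost everywhere, $\nabla s$ equals $\nabla\hat\sigma$ or $\nabla s_0$. Distance functions are 1-Lipschitz, so Lemma 1 gives $\|\nabla s_0\|_F\le1/(\delta\sqrt{rn})$ on $\mathcal U$. Thus
$$|\langle\nabla s,p+Hw\rangle|\le2\sqrt{1.32}/\delta\le0.046\,rn .$$
We conclude that $\operatorname{div}\Gamma\ge0.694\,rn\,\hat\sigma^2/s^2$ almost everywhere on $\mathcal U$.

*The jumps.* Stein's identity does not apply directly to $\mathbf 1_{\mathcal U}\Gamma$. Consider instead
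$$\chi=\phi_1(1-y_{r+1}/y_r)\,\phi_2(y_r)\,\phi_3(y_{r+1}),$$
where the $\phi_i$ are Lipschitz with values in $[0,1]$. We take $\phi_1$ and $\phi_2$ nondecreasing, with $\phi_1=0$ on $(-\infty,\delta]$ and $\phi_2=0$ near zero. Then $\chi$ is nondecreasing in $y_r$. Almost everywhere $\nabla y_i=\mathbf u_i\mathbf v_i^\top$, and by Lemma 2(a),
$$\langle\nabla y_r,\Gamma\rangle=\frac{\hat\sigma^2}{s^2}\,y_r\sum_j\omega_j(v_r)_j^2\ge0,\qquad\langle\nabla y_{r+1},\Gamma\rangle=0 .$$
Hence $\operatorname{div}(\chi\Gamma)\ge\chi\operatorname{div}\Gamma$. The field $\chi\Gamma$ is locally Lipschitz everywhere, and it and its derivative grow at most linearly. Stein's identity [10] now gives
$$\sigma\,\mathbb E[\chi\langle Z,\Gamma\rangle]=\sigma^2\,\mathbb E\operatorname{div}(\chi\Gamma)\ge0.694\,rn\sigma^2\,\mathbb E[\chi\hat\sigma^2/s^2].\tag{9}$$
By dominated convergence, the outer inequality in (9) also holds for $\chi=\mathbf 1_{\mathcal U}$, and for $\chi=\mathbf 1_{\mathcal U}\mathbf 1\{y_r>\tau\ge y_{r+1}\}$.

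*The risk.* Combining (7), (8), (9) and, for unknown noise, Lemma 3,
$$R(\hat X_r^{SF})-R(\hat X_r)\le1.32\,rn\,\mathbb E[\kappa\hat\sigma^2]-1.388\,rn\sigma^2\,\mathbb E\kappa\le-0.068\,rn\sigma^2\,\mathbb E\kappa .$$
The set $\mathcal U$ is open and nonempty, so $\mathbb E\kappa>0$.

With known noise, the second choice of $\chi$ gives the same inequality with all expectations restricted to $\{\hat r=r\}$. Summing over $r$ proves the last claim. $\square$

**Proof of Theorem 2.** By scaling, let $\sigma=1$. Put $\tau=\frac43(\sqrt m+\sqrt n)\le x/3$ and $\mathcal E=\{\|Z\|<\tau\}$. On $\mathcal E$ we have $y_{r+1}<\tau$ and $y_r>2\tau$. Since $\delta\le1/2$, the event $\mathcal U$ then occurs, and $\hat r=r$.

By (7), Lemma 4, and either (6) or $\|\hat X_{\hat r}-X\|\le\tau+\|Z\|$, both estimators always have loss at most $C(m+n)(m+n+\|Z\|^2)$. Since $\Pr(\mathcal E^c)\le2e^{-(m+n)/18}$, the event $\mathcal E^c$ contributes at most $C$ to the risk.

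Put $\iota=|\hat\sigma-1|+(s_0-1)_+$, which bounds both $|s-1|$ and $s-\hat\sigma$. Since $PX\in\mathcal S$, we have $\sqrt{rn}\,s_0\le\|PZ\|_F\le\|P_XZ\|_F+e_2$, where $\|P_XZ\|_F^2\sim\chi^2_{rn}$. Lemmas 4 and 5 therefore give
$$\sqrt{rn}\,\|\iota\|_{L^2}\le C(r+\eta\sqrt{rm}).\tag{10}$$
On $\mathcal E$, orthogonality and Lemma 2(a) give
$$L(\hat X_r^{SF})=e_1^2+\|\hat X_r^{SF}-PX\|_F^2,\qquad\|\hat X_r^{SF}-M_s\|_F\le\frac{s^2-\hat\sigma^2}{s}\,4\sqrt{rn}\le8\iota\sqrt{rn}.\tag{11}$$

We bound $M_s-PX$ by the usual subgradient argument for proximal maps [22]. Let $S$ be a set of $t$ columns containing the active ones. Let $\xi_{(1)}\ge\dots\ge\xi_{(n-t)}$ be the lengths of the columns of $P_XZ$ outside $S$. Define $\Lambda\in\mathcal K$ as follows.

- Within $S$, rescale the $i$-th longest column of $PX$ to length $\lambda_i$, leaving zero columns at zero.
- In the column corresponding to $\xi_{(i)}$, project the column of $PP_XZ$ onto the ball of radius $\lambda_{t+i}$.

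Then $\langle\Lambda,PX\rangle=J(PX)$. So the 1-Lipschitz map $M\mapsto M-s\Pi(M/s)$ sends $PX+s\Lambda$ to $PX$. It sends $PX+PZ$ to $M_s$. Hence $\|M_s-PX\|_F\le\|PZ-s\Lambda\|_F$, which is at most
$$e_2+4\iota\sqrt{rn}+\|P_XZ_S\|_F+\Big(\sum_{i\le t}\lambda_i^2\Big)^{1/2}+\Big(\sum_i(\xi_{(i)}-\lambda_{t+i})_+^2\Big)^{1/2}.$$
Here $Z_S$ consists of the columns in $S$, so the third term has $L^2$ norm $\sqrt{rt}$. By (4), the fourth term is at most $\sqrt{2t\log(n/t)}+4\sqrt{rt}$.

For the last term, the $\xi_{(i)}$ are order statistics of independent $\chi_r$ variables. For $u\ge0$,
$$\Pr(\xi_{(i)}>\lambda_i+u)\le\Big(\frac{en}i\Big)^i\exp\Big(-\frac i2\big(\sqrt r+\sqrt{2\log(en/i)}+u\big)^2\Big)\le e^{-i(1+u^2)/2}.$$
Thus $\sum_i\mathbb E(\xi_{(i)}-\lambda_i)_+^2\le C$. Also $\lambda_i-\lambda_{t+i}\le\log(1+t/i)$, and
$$\sum_i\log^2(1+t/i)\le t\int_0^\infty\log^2(1+1/u)\,du\le Ct .$$
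The last term therefore has $L^2$ norm at most $C\sqrt t$. Together with (10), (11), Lemma 5 and $r\le\sqrt{rt}$, these bounds prove (3).

*The lower bound.* We use three facts about normal means with unit noise [23, Chapters 4 and 8]. The minimax risk on $\mathbb R^{rm}$ is $rm$. The minimax risk $\mathcal R(n,t)$ on $t$-sparse vectors in $\mathbb R^n$ is $(1+o(1))\,2t\log(n/t)$ as $t/n\to0$. Each is a supremum of Bayes risks of finitely supported priors.

Draw $A\in\mathbb R^{m\times r}$ and a $(t-r)$-sparse $\theta\in\mathbb R^{n-r}$ independently from two such priors. Let $F_0$ consist of the first $r$ columns of the $m$-by-$m$ identity, and put
$$X=\big[\,hF_0+A,\ \ h^{-1}[hF_0+A]_1\,\theta^\top\big].$$
For large $h$, this matrix lies in $\mathcal X(t,x)$. After the known matrix $[hF_0,0]$ is subtracted, the atoms of the prior converge as $h\to\infty$ to those of $[A,[F_0]_1\theta^\top]$. The Bayes risk is continuous in the atoms, so it converges to the sum of the two Bayes risks. The minimax risk is therefore at least $rm+\mathcal R(n-r,t-r)$. Under the stated conditions this matches (3). $\square$

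**Proof of Theorem 3.** Let $\sigma=1$, $d=rn$ and $V=1+\|Z\|^2/n$. Write $\bar X=\hat X_r-\alpha\mathbf 1_{\mathcal U}\Gamma$ for the fallback estimator, and $\mathcal A$ for the event that $\tilde X$ is accepted. We choose $\alpha$ small in terms of $\epsilon$, and then $c\le1/100$ small in terms of $\alpha$. Note that $n\ge1/c$. By (6), (7) and Lemma 4,
$$L(\hat X_r)+L(\bar X)+L(\tilde X)\mathbf 1_{\mathcal A}\le CdV.\tag{12}$$

Let $\mathcal G$ be the event on which the following hold:

- All singular values of $Z$ lie within $\alpha\sqrt n$ of $\sqrt n$.
- $|\hat\sigma-1|\le\alpha$.
- $\|Z\mathbf v\|\le\alpha\sqrt n\|\mathbf v\|$ whenever $\mathbf v$ is the sum of a vector in the range of $B$ and a vector with at most $cn$ nonzero entries.

The last condition involves at most $(e/c)^{cn}$ subspaces, each of dimension at most $2cn$. The singular value bounds and Lemma 4 thus give $\Pr(\mathcal G^c)\le Ce^{-\alpha^2n/C}$.

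*The test is accurate on $\mathcal G$.* Expanding squares,
$$\Delta=L(\tilde X)-L(\hat X_r)+2\|PZ\|_F^2+2\langle Z,PX-\tilde X\rangle .$$
The matrix $PX-\tilde X$ has rank at most $2r$, and its Frobenius norm is at most $L(\hat X_r)^{1/2}+L(\tilde X)^{1/2}$. Its row space lies in one of the subspaces above. On $\mathcal G$ we also have $|\|PZ\|_F^2-d|\le3\alpha d$. Hence, on $\mathcal G$,
$$\big|\Delta-2d-L(\tilde X)+L(\hat X_r)\big|\le C\alpha\Big(d+\sqrt{d\,L(\tilde X)}\Big).\tag{13}$$
Moreover, on $\mathcal G$, we have $|L(\bar X)-L(\hat X_r)|\le C\alpha d$ by (7), and $L(\hat X_r)\ge\|PZ\|_F^2\ge(1-3\alpha)d$.

On $\mathcal G\cap\mathcal A$, (12) and (13) give
$$L(\tilde X)\le L(\bar X)-(\epsilon/4-C\alpha)d\le L(\bar X).$$
On $\mathcal G\setminus\mathcal A$, either $L(\tilde X)\ge L(\hat X_r)$, or the right side of (13) is at most $C\alpha d$. In both cases
$$L(\tilde X)\ge L(\bar X)-(\epsilon/4+C\alpha)d\ge L(\bar X)/(1+\epsilon).$$
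So $L(\tilde X^{\rm safe})\le(1+\epsilon)L(\tilde X)$ on $\mathcal G$. By (12), the event $\mathcal G^c$ contributes at most $Cd\Pr(\mathcal G^c)^{1/2}\le e^{-cn}$ to the risk. This proves the second inequality of the theorem.

*The cost of a wrong acceptance.* Let $q=1+\operatorname{dist}(X,\mathcal S)^2/d$. Since $\tilde X\in\mathcal S$, (12) shows that $q\le CV$ on $\mathcal A$. Therefore
$$R(\tilde X^{\rm safe})-R(\bar X)\le\mathbb E\big[L(\tilde X)\mathbf 1_{\mathcal A\setminus\mathcal G}\big]\le\frac{Cd}q\,\mathbb E[V^2\mathbf 1_{\mathcal G^c}]\le\frac{Cd}q\,e^{-\alpha^2n/C}.\tag{14}$$

*The fallback pays this cost.* We first show that $\Pr(\mathcal U)\ge3/4$. This is immediate if $r=m$. Otherwise, Stein's identity holds for the TSVD by [17, Theorem 1], so
$$\mathbb E\operatorname{tr}D=\mathbb E\langle Z,\hat X_r-X\rangle=\mathbb E\|PZ\|_F^2-\mathbb E\langle ZB,(I-P)XB\rangle\le d+Cr\sqrt{mn}.$$
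The last step uses $\|PZ\|_F^2\le r\|Z\|^2$, together with $\|(I-P)X\|_F^2\le L(\hat X_r)$ and (6). By Lemma 1, $\operatorname{tr}D\ge d$ always, and $\operatorname{tr}D\ge d+1/(2\delta)=1.01\,d$ off $\mathcal U$. Markov's inequality gives $\Pr(\mathcal U^c)\le C\sqrt c\le1/4$.

The event $\mathcal U\cap\mathcal G$ thus has probability at least $1/2$. On it,
$$\sqrt d\,s_0\le\operatorname{dist}(X,\mathcal S)+L(\hat X_r)^{1/2}\le C\sqrt{dq},$$
so $\kappa\ge1/(Cq)$. Convexity of the loss and Theorem 1 give
$$R(\hat X_r)-R(\bar X)\ge\frac{\alpha d}{15}\,\mathbb E\kappa\ge\frac{\alpha d}{Cq}.$$
Since $n\ge1/c$, this exceeds the right side of (14) when $c$ is small enough, uniformly in $X$. $\square$

**Proof of Theorem 4.** Let $\sigma=1$, and take $c$ from Theorem 3 with $\epsilon=1/2$. By (6), every safe estimator has risk at most $Cr(m+n)$. If $m>cn$, then $\hat X_r^{SF}$ therefore satisfies both claims. Assume $m\le cn$.

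(a) Keep the $\lfloor cn\rfloor$ longest columns of $\tilde X$, truncate the result to rank $r$, and apply Theorem 3. If $t>cn$, safety already gives the bound. If $t\le cn$, each of the first two operations is a nearest-point map onto a set containing $X$. Each at most doubles the distance to $X$, and the bound follows from Theorem 3.

(b) By (a), it suffices to find any estimator with risk at most $C\psi(t)$. We use penalized least squares, as in [2, 3]. Let $|M|$ be the number of nonzero columns of $M$. Let $\tilde X$ minimize $\|Y-M\|_F^2+256\,\hat\sigma^2\psi(|M|)$ over matrices of rank at most $r$.

For a nonempty set $S$ of columns, let $\zeta_S$ be the supremum of $\langle Z,M\rangle$ over matrices supported on $S$ with rank at most $2r$ and $\|M\|_F=1$. This is a 1-Lipschitz function of $Z$, with mean at most $\sqrt{2r}(\sqrt m+\sqrt{|S|})\le2\sqrt{\psi(|S|)}$. Since $\sum_Se^{-2\psi(|S|)}\le1$, the variable $\zeta=\max_S\big(\zeta_S-4\sqrt{\psi(|S|)}\big)_+$ satisfies $\Pr(\zeta>u)\le e^{-u^2/2}$.

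Compare the criterion at $\tilde X$ and at $X$, and take $S$ to be the union of their supports. As $\psi$ is increasing and subadditive,
$$\tfrac12L(\tilde X)\le64\big(\psi(t)+\psi(|\tilde X|)\big)+4\zeta^2+256\,\hat\sigma^2\big(\psi(t)-\psi(|\tilde X|)\big).$$
If $\hat\sigma\ge1/2$, this gives $L(\tilde X)\le C\hat\sigma^2\psi(t)+8\zeta^2$. The event $\hat\sigma<1/2$ has probability at most $Ce^{-n/C}$, and on it (6) gives $L(\tilde X)\le8r\|Z\|^2+C\psi(t)$. Taking expectations completes the proof. $\square$

**Proof of Lemma 1.** The first and last claims follow from (2), since $\|Q_{ik}\|_F^2=y_i^2+y_k^2$. For $k\le\min(m,n)$ we have $Q_{ik}=y_i\mathbf u_k\mathbf v_i^\top+y_k\mathbf u_i\mathbf v_k^\top$. On the plane spanned by $\mathbf u_k\mathbf v_i^\top$ and $\mathbf u_i\mathbf v_k^\top$, the operator $D$ acts as
$$\frac{y_i}{y_i^2-y_k^2}\begin{pmatrix}y_i&y_k\\y_k&y_i\end{pmatrix},$$
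with eigenvalues $y_i/(y_i\pm y_k)$. These planes are mutually orthogonal, and the remaining eigenvalues of $D$ are $0$ or $1$. $\square$

**Proof of Lemma 2.** Membership in $\mathcal K$ depends only on the column lengths, and is preserved when they decrease. So $\Pi$ keeps the column directions and projects the vector of lengths onto a polytope, increasing none of them. By weak majorization, any $l$ columns of an element of $\mathcal K$ have total squared length at most $\sum_{j\le l}\lambda_j^2$. With (4), this proves (a).

For (b), by (4) the $\lfloor n/100\rfloor$ longest columns of $w$ contribute at most $(0.2+0.3635)^2rn<0.32\,rn$ to $\|\Pi(w)\|_F^2$. The other columns contribute at most $rn$, by (a). There are at least $0.99\,n$ of them. Since $\lambda_n^2>4r$, at most $n/4$ of them have length $\lambda_n$ or more.

For (c), projection onto a polytope is affine on each of finitely many full-dimensional polyhedra. These define the cells. The corresponding smooth maps rescale columns, which gives the claim about the columns of $Hw$. By continuity, it suffices to check the other claims in the interior of a cell. There $H$ is self-adjoint and positive semidefinite, because $\Pi$ is the gradient of a convex function.

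The matrix $w-\Pi(w)$ minimizes $\frac12\|w-M\|_F^2+J(M)$. Suppose column $j$ of $M$ has length $\mu>0$. Zeroing it lowers $J$ by at least $\lambda_n\mu$, and raises the quadratic term by less than $\|[w]_j\|\mu$. So $[\Pi(w)]_j=[w]_j$ for $j\in\mathcal I$, and the same holds near $w$. Thus $E_{\mathcal I}H=E_{\mathcal I}$. Being self-adjoint, $H$ is block diagonal with an identity block, and so $H\succeq E_{\mathcal I}$.

Finally, with $p=\Pi(w)$, we have $\Pi(p+a(w-p))=p$ for all $a\ge0$. Since $\Pi$ is 1-Lipschitz, $\|\Pi(aw)-p\|_F\le|a-1|\,\|p\|_F$. Letting $a\to1$ gives $\|Hw\|_F\le\|p\|_F$. $\square$

**Proof of Lemma 3.** Condition on $\hat X_r$. The residual $W=Y-\hat X_r$ lies in the space of matrices orthogonal to $\hat X_r$ on both sides, which we identify with $\mathbb R^{(m-r)\times(n-r)}$. Its singular values are $y_{r+1},y_{r+2},\dots$.

The Jacobian of the SVD is proportional to $\prod_{i<k}(y_i^2-y_k^2)\prod_iy_i^{|m-n|}$, with indices up to $\min(m,n)$ [24]. The factors involving only indices above $r$ form the Jacobian for $W$. So $W$ has conditional density proportional to
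$$\exp\big(-\|W-X_\perp\|_F^2/2\sigma^2\big)\prod_{i\le r<k\le\min(m,n)}(y_i^2-y_k^2)_+,$$
where $X_\perp$ is the projection of $X$ onto this space.

Choose an $r$-dimensional subspace of $\mathbb R^{m-r}$ containing the columns of $X_\perp$. Write $W=W_1+\rho\Theta$, where $W_1$ has columns in this subspace, $\Theta$ has columns in its orthogonal complement, $\|\Theta\|_F=1$ and $\rho\ge0$. Condition also on $W_1$ and $\Theta$. Then $\rho$ has density proportional to $\rho^{N-1}e^{-\rho^2/2\sigma^2}g(\rho)$, where $g$ is the product above.

Since $W^\top W=W_1^\top W_1+\rho^2\Theta^\top\Theta$, each $y_k$ with $k>r$ is nondecreasing in $\rho$, while $y_k/\rho$ is nonincreasing. The quantity $s_0$ is fixed by the conditioning. Hence both $g$ and
$$\kappa/\rho^2=\mathbf 1_{\mathcal U}\,(\hat\sigma/\rho)^2/\max(\hat\sigma,s_0)^2$$
are nonincreasing in $\rho$. Also $(N+2)\hat\sigma^2\le\rho^2$ by the Eckart–Young theorem, because $W_1$ has rank at most $r$. The stochastic bound follows from the monotonicity of $g$.

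The conditional mean of $\kappa(\hat\sigma^2-\sigma^2)$ is at most a positive multiple of
$$\int_0^\infty\frac{g\kappa}{\rho^2}\cdot\big(\rho^2-(N+2)\sigma^2\big)\rho^{N+1}e^{-\rho^2/2\sigma^2}\,d\rho .$$
The factor $g\kappa/\rho^2$ is nonincreasing. The rest of the integrand integrates to zero and changes sign once, from negative to positive. So the integral is at most zero. $\square$

**Proof of Lemma 4.** Only the case of unknown noise needs proof. By (5) and Weyl's inequalities, $|y_i^2-(n-r)|\le\|\Omega\|$ for $r<i\le m$. This gives the first bound, and $\|\Omega\|\le\|Z\|^2+n$ gives the last.

Lemma 3 gives $\|(\hat\sigma-1)_+\|_{L^2}\le N^{-1/2}$. In the other direction, (5) gives $YY^\top\succeq\Omega+(n-r)I$, so
$$(N+2)\hat\sigma^2\ge N-|\operatorname{tr}\Omega|-2r\|\Omega\| .$$
Here $\|\operatorname{tr}\Omega\|_{L^2}\le\sqrt{2mn}$ and $N\ge2mn/9$. Hence $\|\hat\sigma-1\|_{L^2}\le Cr\big((mn)^{-1/2}+n^{-1}\big)$. Multiply by $\sqrt{rn}$ and use $r\le\min(m,n)$. $\square$

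**Proof of Lemma 5.** We work with the centered Gram matrix, as in [25]. Let $F=YB$. By (5), $P$ is the leading rank-$r$ eigenprojection of $FF^\top+\Omega$. The other eigenvalues of this matrix are at most $\|\Omega\|$ in absolute value. Thus $\|(I-P)FF^\top\|\le2\|\Omega\|$.

If $\|ZB\|\le x/2$, the least singular value of $F$ is at least $x/2$, and $\|(I-P)F\|\le4\|\Omega\|/x$. Otherwise,
$$\|(I-P)F\|\le\sqrt{2\|\Omega\|}\le(2\|\Omega\|+\|ZB\|^2)/x .$$
In both cases,
$$e_1=\|(I-P)(F-ZB)\|_F\le\|ZB\|_F+4\sqrt r\,(\|\Omega\|+\|ZB\|^2)/x .$$
This proves the first bound, and also gives $\|e_1\|_{L^4}\le C\sqrt{rm}$.

The projections $P$ and $P_X$ have equal rank, so $\|P(I-P_X)\|_F=\|(I-P)P_X\|_F\le e_1/x$. Hence $e_2\le\|Z\|e_1/x$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

## 7 Conclusion

For estimating a low-rank matrix in Gaussian noise, column sparsity can be exploited without any loss relative to the TSVD. One SVD followed by thresholding of the ReFACTor statistic lowers the risk at every signal, and attains the sharp minimax risk for strong sparse signals. More elaborate methods can be given the same guarantee without losing their rates.

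The guarantee concerns expected loss, and it applies to a modification of ReFACTor, not to the original rule. The numerical constants were chosen to keep the proofs short, and we have not evaluated the method on data. We can dispense with $t$ together with either $\sigma$ or $r$. Dispensing with all three at once remains open, as does exact domination under non-Gaussian noise or unequal column variances.
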